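# Generalization Below the Edge of Stability for Every Data Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a two-layer ReLU network generalizes below the edge of stability depends on the geometry of its inputs. The known guarantees suffer from the curse of dimensionality on the ball, and none is possible on the sphere. We show that this dependence can be removed. There is a fixed set of $4d$ points in $\mathbb R^d$ which, added to any training set with label zero, makes the class of stable networks equivalent to a path-norm ball of radius $1/\eta$, where $\eta$ is the step size. Every stable network then has generalization gap $O(1/(\eta\sqrt n))$, with an absolute constant, for every distribution on the unit ball. The number of added points and their distance from the data are optimal up to constants, and mixup provably has no such effect. We also show that stability need not be assumed when the step size is near its largest admissible value and the labels are scaled accordingly. On any dataset and at any width, gradient descent with a vanishing alternating label shift never diverges and satisfies the stability constraint on time average. With the added points, its averaged predictor generalizes at the same rate however long it is trained.

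## 1 Introduction

Can the step size of gradient descent (GD) be made to regularize a wide network on *every* data distribution? GD with step size $\eta$ is observed to keep the largest Hessian eigenvalue near or below $2/\eta$ (Cohen et al., 2021). For two-layer ReLU networks, this *below-edge-of-stability* (BEoS) condition bounds a path norm whose weights depend on the data (Mulayoff et al., 2021; Nacson et al., 2023; Qiao et al., 2024).

In high dimension the constraint is weak. On the uniform ball, the resulting function class obeys a lower bound of order $n^{-2/(d+1)}$ (Liang et al., 2025a). Liang, Cloninger, Parhi and Wang (2025b) traced the difficulty to *data shatterability*: a neuron escapes regularization when its half-space contains little training mass. They proved better rates for mixtures of low-dimensional balls, and showed that stable networks can memorize arbitrary labels on the sphere. They also proposed that mixup helps by making data less shatterable.

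This leaves two questions. Can shatterability be removed by changing the training set, without knowing the distribution? And does GD actually obey the constraint on which the theory rests?

**Contributions.** We answer the first question, with matching lower bounds, and we answer the second for near-critical step sizes.

- **A Universal Cure for Shatterability.** After $4d$ fixed points, called *anchors*, are added, every BEoS network has variation $O(1/\eta)$ on the data ball. Conversely, every network of norm at most $c/\eta$ has a BEoS extension that fits the anchors exactly. The gap is $O(1/(\eta\sqrt n))$ for all distributions, dimensions and widths (Theorem 3.3).
- **The Limits of Data Augmentation.** Exactly $d+1$ fixed points are needed for the gap to vanish on all distributions. The best augmentation confined to radius $\rho$ needs $\exp(\Theta(d/\rho^2))$ samples, even if it may depend arbitrarily on the data. Mixup needs exponentially many (Theorem 3.4).
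- **Provable Self-Stabilization.** For arbitrary data and width, we derive the BEoS condition on time average from the GD recursion, together with the weighted path-norm bound $\frac1\eta-\frac12$ (Theorem 3.5). With anchors, this gives a guarantee that assumes nothing about the trajectory (Corollary 3.6).

**Technical novelty.** Anchors must put constant mass in every half-space that meets the data, while keeping a bounded covariance so that useful networks stay stable. Kashin's theorem achieves both with $O(d)$ points.

For the dynamics, Taylor expansion fails because oscillating neurons cross ReLU kinks, where the Hessian jumps. We use an order structure instead: over one period of oscillation, kink crossings can only lower a neuron's pre-activations. This yields a Lyapunov function that is valid for all time and independent of the width.

**Related work.** Two earlier routes around the curse change the architecture and restrict the distribution. Wu and Su (2023) showed that sharpness and path norm are equivalent for networks without hidden biases on spherical inputs. Theirs is the closest precedent for Theorem 3.3. Liang et al. (2026) obtained the rate $n^{-1/6+O(m/d)}$ on the sphere for convolutional networks with patch size $m$. We keep the fully connected network and allow every distribution. The use of half-space depth, and the flat neurons that isolate single points, come from Liang et al. (2025b).

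Regularization by artificial examples is an old idea. It appears in ridge regression (Marquardt, 1970), the Universum (Weston et al., 2006) and open-set label noise (Wei et al., 2021). Our anchors can be fitted exactly, and they act through the curvature of the loss.

Damian et al. (2023) identified the self-stabilization feedback, and the amplitude terms of our Lyapunov function follow their potential. Their analysis and that of MacDonald and Vidal (2026) are local and require smoothness. Litman (2026) controls curvature along the step direction for $C^2$ losses, which bounds sharpness from below. Generalization needs an upper bound. That oscillations shrink weights and move thresholds was seen in special models by Lewkowycz et al. (2020) and Ahn et al. (2023).

**Scope of analysis.** Theorems 3.3 and 3.4 concern the whole BEoS set, as in the earlier work. Theorem 3.5 concerns actual iterates and requires $\eta$ close to $2$ with correspondingly small labels. It covers unperturbed GD while the oscillation persists, and all times under a small label shift. It does not guarantee a small training error.

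## 2 Preliminaries and Notations

Throughout, $d\ge2$, $\mathbb B_R$ is the centered ball of radius $R$ in $\mathbb R^d$, and $c,C$ are positive absolute constants.

**Neural network, data, and loss.** For an arbitrary width $K$, let
$$f_\theta(x)=\sum_{k=1}^K v_k\,\phi(w_k^\top x-b_k)+\beta,\qquad \phi(s)=\max\{s,0\}.$$
Write $\tilde x=(x,-1)$, $\omega_k=(w_k,b_k)$, $h_k(x)=\omega_k^\top\tilde x$ and $\mathcal A_k=\{h_k>0\}$.

A *training measure* $\mu$ is a finitely supported probability measure on pairs $(x,y)$, and $\mathbb E$ denotes the average under $\mu$. The loss is $\mathcal L_\mu(\theta)=\frac12\mathbb E(f_\theta(x)-y)^2$. We differentiate with $\phi'(0)=0$ and $\phi''=0$. This gives the usual derivatives whenever no training input lies on an activation boundary.

**"Edge of Stability" regime.** For $0<\eta<2$, define
$$\Theta_{\rm BEoS}(\eta,\mu)=\{\theta:\lambda_{\max}(\nabla^2\mathcal L_\mu(\theta))\le 2/\eta\}.$$
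The *half-space depth* of a point is the least $\mu$-mass of a closed half-space containing it.

**Weighted and unweighted path norms.** Set
$$\|f_\theta\|_{{\rm path},\tilde g}=\sum_k|v_k|\;\mathbb E\phi(h_k)\;\|\mathbb E[\tilde x\mathbf 1_{\mathcal A_k}]\|,\qquad S(\theta)=\sum_k\Big((\mathbb E\phi(h_k))^2+v_k^2\|\mathbb E[\tilde x\mathbf 1_{\mathcal A_k}]\|^2\Big).$$
The first quantity is the weighted path norm of Liang et al. (2025b) with their one-sided weight $\tilde g$, so it dominates the norm with their weight $g$. By the AM–GM inequality,
$$2\|f_\theta\|_{{\rm path},\tilde g}\le S(\theta).\tag{1}$$
Let $\Pi(\theta)=\sum_k|v_k|(\|w_k\|+|b_k|)$. The *variation seminorm* $|f|_{\rm V}$ is the infimum of $\Pi(\theta)$ over networks that agree with $f$ on $\mathbb B_1$.

**Generalization gap.** The sample $\mathcal D=\{(x_i,y_i)\}_{i\le n}$ is i.i.d. from a distribution $\mathcal P$ on $\mathbb B_1\times[-1,1]$, and $\mu_{\mathcal D}$ is its empirical measure. Instead of assuming a bound on $\|f\|_\infty$, we clip predictions to $[-1,1]$:
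$${\rm Gap}(f)=\Big|\int({\rm clip}f(x)-y)^2\,d(\mathcal P-\mu_{\mathcal D})\Big|.$$
The following standard bound is proved in Appendix B.

**Lemma 2.1.** *For $A\ge0$, with probability at least $1-\delta$, every $f$ with $|f|_{\rm V}\le A$ has ${\rm Gap}(f)\le C\big(A+\sqrt{\log(2/\delta)}\big)/\sqrt n$.*

## 3 Anchoring Principle and Generalization Bounds

A neuron is regularized when its half-space carries training mass. That mass need not come from $\mathcal P$, so we can supply it ourselves.

**Definition 3.1 (Anchor set).** Let $p>0$ and $\Lambda\ge1$. A finite set $Z\subset\mathbb R^d$ of points with a common norm $\rho$ is a *$(p,\Lambda)$-anchor set* if, for every unit vector $u$,
$$\#\{z\in Z:u^\top z\ge3\}\ge p|Z|,\qquad \frac1{|Z|}\sum_{z\in Z}(u^\top z)^2\le\Lambda^2.$$
The *anchored training measure* is $\mu_Z=\frac12\mu_{\mathcal D}+\frac12{\rm Uniform}(Z\times\{0\})$.

**Proposition 3.2.** *In every dimension there are anchor sets with*

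1. *$|Z|=4d$, $\rho\le C\sqrt d$, $p\ge c$ and $\Lambda\le C$;*
2. *$|Z|=d+1$, $p=1/(d+1)$ and $\Lambda=3\sqrt d$;*
3. *any prescribed $\rho\ge6$, $p\ge c\,e^{-18d/\rho^2}$ and $\Lambda=\rho$.*

The first set consists of the vertices of two cross-polytopes, one a rotation of the other.

### 3.1 Dimension-Free Generalization on Every Distribution

**Theorem 3.3 (Anchors turn stability into a norm constraint).** *Let $Z$ be a $(p,\Lambda)$-anchor set.*

*(a) For every sample, each $\theta\in\Theta_{\rm BEoS}(\eta,\mu_Z)$ satisfies $|f_\theta|_{\rm V}\le4p^{-2}(2/\eta-1)$.*

*(b) Let $\eta\le\frac12$ and $|\beta|+\Pi(\theta)\le1/(7\Lambda^2\eta)$. For every sample there is $\theta'\in\Theta_{\rm BEoS}(\eta,\mu_Z)$, with at most $|Z|$ additional neurons, such that $f_{\theta'}=f_\theta$ on $\mathbb B_1$ and $f_{\theta'}=0$ on $Z$.*

*(c) For every $\mathcal P$, with probability at least $1-\delta$,*
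$$\sup_{\theta\in\Theta_{\rm BEoS}(\eta,\mu_Z)}{\rm Gap}(f_\theta)\le\frac{C}{\sqrt n}\Big(\frac1{p^2\eta}+\sqrt{\log(2/\delta)}\Big).\tag{2}$$

For the $4d$ anchors of Proposition 3.2, none of these bounds depends on $d$.

Part (b) shows that useful networks remain available. Suppose the regression function $f^*$ is a network as in (b). Then there are BEoS networks whose loss is at most that of the extension of $f^*$. Applying (2) to both networks shows that each of them, after clipping, has excess risk at most twice the right side of (2).

**Sketch proof of Theorem 3.3.** A neuron that is active anywhere on $\mathbb B_1$ has pre-activation at least $\|w\|+|b|$ on a fraction $p$ of the anchors. Its weight in the path norm is therefore bounded below. Conversely, the covariance bound keeps a balanced network flat, and each anchor can be fitted by a flat neuron that fires on no other training input. See Appendix B.

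### 3.2 Lower Bounds for Every Augmentation

A network with $\lambda_{\max}\le1+\varepsilon$ is BEoS for every $\eta\le2/(1+\varepsilon)$. The next theorem therefore applies to nearly all admissible step sizes at once.

**Theorem 3.4 (Limits of augmentation).** *Let $x$ be uniform on $\mathbb S^{d-1}$, let $y$ be an independent uniform sign, and let $n\ge2$.*

*(a) **Radius.** Let $\rho\ge1$ and $\log n\le d/(64\rho^2)$. With probability at least $1-2e^{-d/11}$, for every training measure $\mu$ on $\mathbb B_\rho\times[-1,1]$ there is $\theta$ with*
$$\lambda_{\max}(\nabla^2\mathcal L_\mu(\theta))\le1+C\rho^6/n,\qquad {\rm Gap}(f_\theta)\ge0.9.$$

*(b) **Number of points.** Fix $Z\subset\mathbb R^d$ with $|Z|\le d$, and let $\mu$ be any mixture of $\mu_{\mathcal D}$ with a training measure on $Z\times\mathbb R$. There is $\varepsilon_Z>0$ such that, almost surely for all large $n$, some $\theta$ has $\lambda_{\max}\le1+3/n$ and ${\rm Gap}(f_\theta)\ge\varepsilon_Z$. If $|Z|\le d-k$ and $\log n\le k/64$, then with probability at least $1-2e^{-k/14}$ some $\theta$ has $\lambda_{\max}\le1+3/n$ and ${\rm Gap}(f_\theta)\ge1$.*

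*(c) **Mixup.** Let $\mu$ be the law of $\alpha(x_i,y_i)+(1-\alpha)(x_j,y_j)$, where $i,j$ are uniform, $\alpha$ has any finitely supported law on $[0,1]$, and the three are independent. If $\log n\le d/64$, then with probability at least $1-n^{-2}$ some $\theta$ has*
$$\lambda_{\max}\le1+C/n,\qquad \mathcal L_\mu(\theta)\le C(\log n)/d,\qquad {\rm Gap}(f_\theta)\ge1.$$

Fix $\eta$, let $d$ be large, and let $6\le\rho\le c\sqrt{d/\log d}$. Part (a), Proposition 3.2(3) and (2) show that the best augmentation of radius $\rho$ achieves a small gap after $\exp(\Theta(d/\rho^2))$ samples. Part (b) and Proposition 3.2(2) show that $d+1$ is the exact number of fixed points needed. Part (c) shows that stable networks can memorize while nearly minimizing the mixup loss (Zhang et al., 2018).

**Sketch proof of Theorem 3.4.** No point of $\mathbb B_\rho$ lies in more than $O(\rho^2)$ of the half-spaces $\{x:x_i^\top x\ge\frac12\}$. Wherever the augmentation places its mass, most of these half-spaces are therefore light, and neurons supported on them are flat. See Appendix C.

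### 3.3 Provable Self-Stabilization of Gradient Descent

The stability constraint allows a weighted path norm of order $2/\eta-1$. Statistically, what matters is the ratio of this quantity to the label size. We realize any desired ratio by taking $\eta=2-\kappa$ and labels of size $\kappa/A$, with $A\ge1$ and $\kappa$ small.

Consider the recursion
$$\theta_{t+1}=\theta_t-\eta\,\mathbb E[r_t\nabla f_{\theta_t}],\qquad r_t=f_{\theta_t}(x)-y+(-1)^t\sigma.\tag{3}$$
For $\sigma=0$ this is vanilla GD. For $\sigma>0$, all labels are shifted alternately by $\mp\sigma$. An initialization of any width is *admissible* if $\sum_k(v_k^2+\|\omega_k\|^2)\le\kappa$ and $\beta=\sqrt\kappa$. Define the oscillation amplitude and the time at which it dies out by
$$a_t=(-1)^t\,\mathbb Er_t,\qquad T_*=\inf\{t:a_t<\kappa^{3/4}\}.$$

**Theorem 3.5 (GD stays below the edge on average).** *There are absolute constants $\kappa_0,C_0>0$ with the following property. Let $\mu$ be a training measure on $\mathbb B_{1/2}\times[-\kappa,\kappa]$ in which every training input has depth at least $\tau$, and suppose $0<\kappa\le\kappa_0\tau^{50}$. Run (3) from an admissible initialization with $\eta=2-\kappa$ and $\sigma\in\{0,\kappa^{7/4}\}$. Put $M=C_0\tau^{-2}\log(1/\kappa)$.*

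*(a) If $\sigma>0$, then $T_*=\infty$. If $\sigma=0$, then $T_*\ge\log(1/\kappa)/(5\kappa)$.*

*(b) For every $t<T_*$, we have $\mathcal L_\mu(\theta_t)\le CM^4\kappa$.*

*(c) For $t<T_*$ there are parameters $\theta_t^-$, differing from $\theta_t$ only in the hidden biases, with $\sup_{\mathbb R^d}|f_{\theta_t^-}-f_{\theta_t}|\le C\kappa^{1.3}$, such that for every finite $1\le T\le T_*$,*
$$\frac1T\sum_{t<T}\Big(\lambda_{\max}(\nabla^2\mathcal L_\mu(\theta_t^-))-1\Big)\le(1+\varepsilon_T)\Big(\frac2\eta-1\Big),$$
$$\frac1T\sum_{t<T}\|f_{\theta_t^-}\|_{{\rm path},\tilde g}\le(1+\varepsilon_T)\Big(\frac1\eta-\frac12\Big),$$
*where $\varepsilon_T=C\kappa^{0.15}+C(\log M)/(\kappa T)$.*

Every dataset of $n$ equally weighted points has $\tau\ge1/n$, so no geometry is excluded. For fixed inputs and $\kappa\to0$, the error $\varepsilon_T$ tends to zero at the horizon in (a), even for vanilla GD. The last inequality is the constraint that the earlier work obtains by assuming BEoS. The small change of biases accounts for neurons that straddle a kink during a step.

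**Sketch proof of Theorem 3.5.** Each step multiplies the amplitude by at least roughly $1-\kappa+\eta S(\theta_t^-)$. If the amplitude stays bounded, the average of $S$ is therefore at most about $\kappa/\eta=2/\eta-1$. The main work is to prove boundedness. We show that each period of oscillation contracts both the output weight and the largest activation of every neuron, and that this offsets the growth caused by fitting the labels. See Appendix D.

With anchors, $\tau$ no longer depends on $n$.

**Corollary 3.6 (Generalization without a stability assumption).** *Let $Z$ be the set of $4d$ anchors, of norm $\rho$. Fix $A\ge1$ and $\kappa\le\kappa_0(8d)^{-50}$. In $\mu_Z$, multiply the inputs by $1/(2\rho)$ and the labels by $\kappa/A$, and run (3) as in Theorem 3.5 with $\tau=1/(8d)$. Define*
$$\bar f_T(x)=\frac A{\kappa T}\sum_{t<T}f_{\theta_t}\Big(\frac x{2\rho}\Big).$$
*For every $\mathcal P$, with probability at least $1-\delta$,*
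$${\rm Gap}(\bar f_T)\le\frac{C\big(A+\sqrt{\log(2/\delta)}\big)}{\sqrt n}$$
*simultaneously for all widths, all admissible initializations, and all finite $T$ with $\kappa^{-1}\log M\le T\le T_*$. For $\sigma=\kappa^{7/4}$ there is no upper limit on $T$.*

In the original units the label shift is $A\kappa^{3/4}$, which vanishes with $\kappa$. Averaging removes the oscillation of the output bias, since $\sum_{t<T}\mathbb Er_t=(\beta_0-\beta_T)/\eta$ stays bounded.

## 4 Discussion and Further Questions

Shatterability is a property of the training set, and the learner can change it. A linear number of distant points gives the step size the statistical effect of a path-norm constraint on every distribution. In high dimension, augmentations that stay near the data cannot do so without exponentially many samples.

**Limitations.** Theorem 3.5 treats a regime with a single oscillating mode, and its exponent $50$ is far from practical. We do not prove that GD finds the good networks of Theorem 3.3(b). For vanilla GD we prove nothing after $T_*$. Some restriction may be needed there: Berthier (2026) exhibits a model in which an exponentially small oscillation leads to overshoot and divergence.

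**Further Questions.** Does self-stabilization hold globally for small $\eta$, where several modes oscillate? How do anchors affect the features that GD learns? Can anchors placed in hidden layers control deeper networks?

## A Estimates for the Hessian

With $r=f_\theta-y$, we have $\nabla^2\mathcal L_\mu=\mathbb E[\nabla f\nabla f^\top]+\mathbb E[r\nabla^2f]$. Call the two terms the *Gram part* and the *residual part*. The residual part has one block per neuron, whose only nonzero entries couple $v_k$ with $\omega_k$. Its norm is $\max_k\|\mathbb E[r\tilde x\mathbf 1_{\mathcal A_k}]\|$.

**Lemma A.1.** *Let $\lambda=\lambda_{\max}(\nabla^2\mathcal L_\mu(\theta))$.*

*(i) $S(\theta)\le2(\lambda-1)$.*

*(ii) If the neurons are split into groups whose Gram blocks have norms $N_j$, then $\lambda\le1+\sum_jN_j+\max_k\|\mathbb E[r\tilde x\mathbf 1_{\mathcal A_k}]\|$.*

*(iii) If the $(v,\omega)$-block of the Hessian has norm at most $\varepsilon<1$, then $\lambda\le1+S(\theta)/(1-\varepsilon)$.*

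*Proof.* (i) The principal submatrices indexed by $(v,\beta)$ and by $(\omega,\beta)$ have no residual part. Since $\mathbb E[\xi\xi^\top]\succeq(\mathbb E\xi)(\mathbb E\xi)^\top$ for any vector $\xi$, they give
$$\lambda\ge1+\sum_k(\mathbb E\phi(h_k))^2,\qquad\lambda\ge1+\sum_kv_k^2\|\mathbb E[\tilde x\mathbf 1_{\mathcal A_k}]\|^2.$$
Add the two inequalities.

(ii) The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. The $\beta$-block equals $1$.

(iii) The block coupling $(v,\omega)$ with $\beta$ is $m=\mathbb E\nabla_{v,\omega}f$, and $\|m\|^2=S(\theta)$. The quadratic form at $(\xi,s)$ is at most
$$\varepsilon\|\xi\|^2+2s\,m^\top\xi+s^2\le\|\xi\|^2+\Big(1+\frac{S(\theta)}{1-\varepsilon}\Big)s^2.\qquad\square$$

## B Generalization Upper Bounds: Anchored Data

### B.1 Proof of Lemma 2.1

On $\mathbb B_1$, write $f=f_\theta$ with $\Pi(\theta)\le A+1$. Truncating $\beta$ to $[-A-2,A+2]$ does not change ${\rm clip}f$.

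By the contraction inequality, the class $\{\pm\phi(\omega^\top\tilde x):\|\omega\|\le1\}$ has Rademacher complexity at most $2\sqrt{2/n}$. Passing to its convex hull and adding $\beta$, our class has complexity at most $C(A+1)/\sqrt n$. The clipped loss is $4$-Lipschitz in the prediction and takes values in $[0,4]$. Contraction, symmetrization and the bounded-differences inequality finish the proof (Bartlett and Mendelson, 2002). $\square$

### B.2 Proof of Proposition 3.2

(1) Kashin's theorem (Kashin, 1977; see Ball, 1997, Lecture 4) provides an absolute $c_K\in(0,1]$ and, for every $d$, an orthogonal matrix $Q$ with
$$\|u\|_1+\|Q^\top u\|_1\ge c_K\sqrt d\,\|u\|_2\qquad\text{for all }u.$$
After perturbing $Q$ and halving $c_K$, we may assume that the $4d$ vectors $\pm e_j,\pm Qe_j$ are distinct. Multiply them by $\Lambda\sqrt d$, where $\Lambda=12/c_K$, to obtain $Z$.

For a unit vector $u$ and $z$ uniform on $Z$, the variable $|u^\top z|$ has second moment $\Lambda^2$ and mean at least $c_K\Lambda/2=6$. The Paley–Zygmund inequality gives $\Pr(|u^\top z|\ge3)\ge9/\Lambda^2$. By symmetry we may take $p=9/(2\Lambda^2)$.

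(2) Take the vertices of a centered regular simplex of circumradius $3d$. The simplex contains $\mathbb B_3$, so each direction $u$ has a vertex with $u^\top z\ge3$. The second-moment matrix of the vertices is $9d\,I$.

(3) A coordinate of a uniform point on $\mathbb S^{d-1}$ has density at least $c\sqrt d\,(1-s^2)^{d/2}$, which is at least $c\sqrt d\,e^{-ds^2}$ on $[0,\frac34]$. Integrate over $[3/\rho,\,3/\rho+1/(4\sqrt d)]$. This shows that each half-space $\{u^\top z\ge3\}$ has mass at least $c\,e^{-18d/\rho^2}$ under the uniform law on $\rho\,\mathbb S^{d-1}$. By the uniform law of large numbers for half-spaces, a sufficiently large finite sample retains half of this bound in every direction. $\square$

### B.3 Proof of Theorem 3.3

**Lemma B.1.** *Let $\theta^-$ be obtained from $\theta$ by increasing each $b_k$ by some $s_k\ge0$. Under $\mu_Z$,*
$$|f_\theta|_{\rm V}\le\frac4{p^2}\sum_k|v_k|\,\mu_Z(\mathcal A_k^-)\,\mathbb E\phi(h_k^-)+\sum_k|v_k|s_k.$$
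*The first sum is at most $\|f_{\theta^-}\|_{{\rm path},\tilde g}$.*

*Proof.* Discard the neurons that vanish on $\mathbb B_1$. Each remaining neuron has $b<\|w\|$. On a fraction $p$ of the anchors,
$$h^-(z)\ge3\|w\|-b-s\ge\|w\|+|b|-s.$$
These anchors have mass at least $p/2$. Hence $\mu_Z(\mathcal A^-)\,\mathbb E\phi(h^-)\ge\frac{p^2}4(\|w\|+|b|-s)$, which is trivial when the right side is not positive. Multiply by $|v|$ and sum. The final claim holds because the last coordinate of $\mathbb E[\tilde x\mathbf 1_{\mathcal A^-}]$ is $-\mu_Z(\mathcal A^-)$. $\square$

*Parts (a) and (c).* By (1) and Lemma A.1(i), a BEoS network has $\|f_\theta\|_{{\rm path},\tilde g}\le2/\eta-1$. Lemma B.1 with $s_k=0$ gives (a), and Lemma 2.1 then gives (c).

*Part (b).* Any $d$ points lie in an affine hyperplane, and hence in some half-space $\{u^\top z\le0\}$. Thus $|Z|>d$. Also $\rho\ge3$, and summing the covariance bound over a basis gives $\rho^2\le d\Lambda^2$.

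Put $A=|\beta|+\Pi(\theta)$. Delete the neurons with $v_k\omega_k=0$ and rescale the others so that $|v_k|=\|\omega_k\|$. Then $\sum_k(v_k^2+\|\omega_k\|^2)\le2A$. For every $\omega$, we have $\mathbb E(\omega^\top\tilde x)^2\le2\Lambda^2\|\omega\|^2$. The derivative of $f$ in a unit direction $(\dot v,\dot\omega)$ therefore has $L^2(\mu_Z)$-norm at most
$$\sqrt2\Lambda\sum_k\big(|\dot v_k|\|\omega_k\|+|v_k|\|\dot\omega_k\|\big)\le2\Lambda\sqrt A.$$
So the Gram block of these neurons has norm at most $4\Lambda^2A$.

For each anchor $z$, let $m_z=|f_\theta(z)|\le A\rho$. The anchors lie on a sphere of radius $\rho>1$, so a hyperplane strictly separates $z$ from $\mathbb B_1$ and from the other anchors. If $m_z>0$, add a neuron with this boundary, with pre-activation $\sqrt{m_z\rho}$ at $z$ and output weight $-{\rm sign}(f_\theta(z))\sqrt{m_z/\rho}$. The new network vanishes on $Z$ and is unchanged on $\mathbb B_1$.

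The gradient of an added neuron is nonzero only at its own anchor, where its squared norm is $m_z(2\rho+1/\rho)\le3A\rho^2$. The Gram block of the added neurons thus has norm at most $3A\rho^2/(2|Z|)\le2\Lambda^2A$.

Finally, $r=0$ on $Z$ and $|r|\le A+1$ on the sample, so the residual part has norm at most $A+1$. Lemma A.1(ii) gives $\lambda_{\max}\le2+7\Lambda^2A\le2/\eta$. $\square$

## C Generalization Gap Lower Bounds: Proof of Theorem 3.4

Since $y$ is an independent sign, every predictor has population risk at least $1$. It suffices to find flat networks with small risk on $\mathcal D$.

For a unit vector $u$ and uniform $x\in\mathbb S^{d-1}$, the variable $u^\top x$ is subgaussian with variance proxy $1/d$. In particular, $\Pr(u^\top x\ge t)\le e^{-dt^2/2}$.

For $I\subset[n]$ and $0<t\le\frac23$, consider the network with output weights $y_i$ given by
$$f_{I,t}(x)=\sum_{i\in I}y_i\,\phi\Big(\frac{x_i^\top x-t}{1-t}\Big).$$
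Below, $t$ ranges over an interval, and we choose it so that no training input lies on an activation boundary.

**Lemma C.1.** *Let $\mu$ be supported on $\mathbb B_\rho\times[-1,1]$, with $\rho\ge1$. Suppose that each training input activates at most $s\ge1$ neurons of $f_{I,t}$, and that each neuron is active on mass at most $m$. Then $\lambda_{\max}\le1+17\rho^2sm$.*

*Proof.* Activations are at most $3\rho$, so the gradient of one neuron has squared norm at most $11\rho^2$. Cauchy–Schwarz over the active neurons bounds the Gram block by $11\rho^2sm$. Since $|r|\le4\rho s$ and $\|\tilde x\|\le\sqrt2\rho$, the residual part has norm at most $6\rho^2sm$. Apply Lemma A.1(ii). $\square$

*Part (a).* Let $s=\lceil200\rho^2\rceil$. Take a $\frac12$-net of the sphere of size at most $5^d$, and a union bound over all $J\subset[n]$ with $|J|=s$:
$$\Pr\Big(\exists J:\Big\|\sum_{i\in J}x_i\Big\|\ge\frac s{2\rho}\Big)\le n^s5^de^{-ds/(32\rho^2)}\le5^de^{-ds/(64\rho^2)}\le e^{-d}.$$
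Moreover, $x_i^\top x_j<\frac12$ for all $i\ne j$, except with probability $n^2e^{-d/8}\le e^{-d/11}$.

Outside these two exceptional events, no point of $\mathbb B_\rho$ lies in $s$ of the half-spaces $E_i=\{x:x_i^\top x\ge\frac12\}$. Hence $\sum_i\mu(E_i)\le s$ for every $\mu$, and the set $I=\{i:\mu(E_i)\le10s/n\}$ has at least $0.9n$ elements.

For $t\in[\frac12,\frac23]$, the network $f_{I,t}$ fits the sample points indexed by $I$ and vanishes at the others. Its empirical risk is at most $0.1$, and Lemma C.1 gives $\lambda_{\max}\le1+C\rho^6/n$.

*Part (b).* Call $x_i$ *exposed* if a hyperplane strictly separates it from $Z$ and from the other sample points. Give each exposed point a neuron with output weight $y_i$, pre-activation $1$ at $x_i$, and negative pre-activation at all other training inputs. Set $\beta=0$. The residual part vanishes, and the Gram block has norm at most $3/n$. Thus $\lambda_{\max}\le1+3/n$, and the gap is at least the fraction of exposed points.

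If $|Z|\le d$, some unit vector $u$ satisfies $u^\top z\le0$ on $Z$. The set $O=\{x\in\mathbb S^{d-1}:x^\top z<1\text{ for all }z\in Z\}$ is therefore nonempty and relatively open. Almost surely the sample points are distinct, and then each one in $O$ is exposed. The law of large numbers gives the first claim, with $\varepsilon_Z$ equal to half the measure of $O$.

If $|Z|\le d-k$, let $P$ be the projection onto a $k$-dimensional subspace orthogonal to $Z$. We have $\Pr(\|Px_i\|^2\le k/(2d))\le e^{-k/11}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Given an $x_i$ outside this event, each other $x_j$ satisfies $(Px_i)^\top x_j\ge\|Px_i\|^2$ with probability at most $e^{-k/4}$. So every $x_i$ is exposed in the direction $Px_i$, except with probability $ne^{-k/11}+n^2e^{-k/4}\le2e^{-k/14}$.

*Part (c).* Let $\varepsilon=3\sqrt{(\log n)/d}\le\frac38$. With probability at least $1-n^{-2}$, we have $|x_i^\top x_j|\le\varepsilon$ for all $i\ne j$. Take $t\in[\varepsilon,\frac43\varepsilon]$. Then $f_{[n],t}$ interpolates $\mathcal D$.

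At $\alpha x_i+(1-\alpha)x_j$, only neurons $i$ and $j$ can be active. For $i\ne j$, neuron $i$ has pre-activation
$$\alpha+(1-\alpha)\frac{x_i^\top x_j-t}{1-t},$$
and symmetrically for $j$. The prediction therefore differs from the mixed label by at most $4t$. Lemma C.1 applies with $\rho=1$, $s=2$ and $m=2/n$. $\square$

## D Gradient Dynamics: Proofs of Theorem 3.5 and Corollary 3.6

### D.1 Notation and One-Step Estimates

Functions are evaluated on the support of $\mu$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the corresponding norms. Any two training inputs satisfy $\tilde x^\top\tilde x'\in[\frac34,\frac54]$.

Let $H_k$ be the maximum of $\phi(h_k)$ over the training inputs. A neuron is *alive* if $H_k>0$. Other neurons have zero gradient and never move again. The depth assumption gives $\mu(h_k\ge H_k)\ge\tau$ for every alive neuron. Define
$$X_t=\sum_{k\text{ alive}}v_k^2,\qquad Y_t=\sum_kH_k^2,\qquad U_t=X_t+Y_t,$$
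$$F_t=f_{\theta_t}-\beta_t,\qquad e_t=r_t-\mathbb Er_t,\qquad u_t=\eta(-1)^tr_t.$$
The parameter $\theta_t^-$ is obtained by increasing the bias of each alive neuron by $4a_t|v_k|$.

For now, $M$ is any number in $[1,\kappa^{-1/20}]$. No constant below depends on $M$, and $\kappa_0$ is sufficiently small. Call a time $t$ *regular* if
$$U_t\le2M^2\kappa,\qquad\tfrac12\kappa^{3/4}\le a_t\le2M^2\sqrt\kappa.$$
At a regular time, $U_t\le2\kappa^{0.9}$ and $a_t\le2\kappa^{0.4}$. Also $\|F_t\|_\infty\le U_t/2$, so $\|e_t\|_\infty\le U_t+2\kappa\le4\kappa^{0.9}$. Consequently,
$$\Big\|\frac{u_t}{\eta a_t}-1\Big\|_\infty\le8\kappa^{0.15},\qquad a_t\le u_t\le3a_t.\tag{4}$$
In particular, all residuals have the same sign.

Fix a regular time and an alive neuron. Drop their indices, and use primes for the next iterate. The update is
$$v'=v-(-1)^t\,\mathbb E[u\phi(h)],\qquad h'=h-(-1)^tvG,\tag{5}$$
where $G(x_*)=\mathbb E[u\mathbf 1_{\mathcal A}\,\tilde x^\top\tilde x_*]$ for a training input $x_*$. By (4),
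$$\tau aH\le\mathbb E[u\phi(h)]\le3aH,\qquad\tfrac34\tau a\le G\le4a.\tag{6}$$
Thus $|v'-v|\le3aH$ and $\|h'-h\|_\infty\le4a|v|$. Summing over neurons gives
$$U_{t+1}\le2U_t,\qquad\|F_{t+1}-F_t\|_\infty\le Ca_tU_t\le C\kappa^{1.3}.\tag{7}$$

Since $G>0$, the active sets $\mathcal A$ and $\mathcal A'$ are nested on the training inputs. Write $\phi(h')-\phi(h)=\chi\,(h'-h)$, where $0\le\chi\le1$ and $\chi=1$ on $\mathcal A\cap\mathcal A'$. If the neuron is still alive at time $t+1$, nestedness gives
$$\mathbb E\chi\ge\tau.\tag{8}$$

**Lemma D.1 (Amplitude).** *At a regular time, $a_{t+1}=(1-\kappa+\Gamma_t)a_t+2\sigma$, where*
$$\max\big\{c\tau^2U_{t+1},\ \eta(1-8\kappa^{0.15})S(\theta_t^-)\big\}\le\Gamma_t\le CU_t.$$

*Proof.* The output bias satisfies $\beta_{t+1}=\beta_t-\eta\,\mathbb Er_t$. Hence the recursion holds with $a_t\Gamma_t=(-1)^{t+1}\mathbb E[F_{t+1}-F_t]$. By (5),
$$a_t\Gamma_t=\sum_{\text{alive}}\Big(\mathbb E[u\phi(h)]\,\mathbb E\phi(h')+v^2\,\mathbb E[\chi G]\Big).\tag{9}$$
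Every term is nonnegative, and (6) gives the upper bound.

By (6) and (8), a neuron alive at time $t+1$ contributes at least $\frac34\tau^2a(HH'+v^2)$. From $|H-H'|\le4a|v|$ and $|v'|\le2|v|+H'$ we get
$$HH'+v^2\ge\tfrac12(H'^2+v^2)\ge\tfrac1{16}(H'^2+v'^2).$$
This proves the first lower bound.

For the second, note that $h^-\le\min\{h,h'\}$, so $\mathcal A^-\subset\mathcal A\cap\mathcal A'$. All inner products $\tilde x^\top\tilde x'$ are positive. Each summand of (9) is therefore at least
$$(\min u)\Big((\mathbb E\phi(h^-))^2+v^2\|\mathbb E[\tilde x\mathbf 1_{\mathcal A^-}]\|^2\Big).$$
Apply (4). $\square$

### D.2 Contraction over One Period

**Lemma D.2.** *Let $W_t=MX_t+Y_t$. If $t$ is even and both $t$ and $t+1$ are regular, then*
$$W_{t+2}\le W_t-\tfrac12\tau^2a_t^2U_t+CM\kappa(U_{t+1}+\kappa).$$

*Proof.* Use the subscripts $0,1,2$ for the times $t,t+1,t+2$, and write $a=a_0$. Set
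$$\Delta=u_1-u_0=\eta(a_1-a_0)-\eta(e_0+e_1).$$
By Lemma D.1 and (7), both $|a_1-a_0|$ and $\|e_1-e_0\|_\infty$ are at most $C\kappa^{1.3}$. Therefore
$$\|\Delta+2\eta e_1\|_\infty\le C\kappa^{1.3},\qquad\|\Delta\|_\infty\le C\kappa^{0.9}.\tag{10}$$
Only neurons alive at time $1$ contribute to $W_2$. Fix one of them.

*Output weights.* By (5),
$$v_2=(1-q)v_0+\mathbb E[\Delta\phi(h_1)],\qquad q=\mathbb E[u_0\chi G_0].$$
Equations (4), (6) and (8) give $\frac34\tau^2a^2\le q\le12a^2$. Also, $|(1-q)v_0-v_1|\le Ca(|v_0|+H_0)$. Square the formula for $v_2$, replace $(1-q)v_0$ by $v_1$ in the cross term, and sum over neurons. The errors are at most $C(a\|\Delta\|_\infty+\|\Delta\|_\infty^2)U_0$, so
$$X_2\le(1-\tfrac34\tau^2a^2)X_0+2\,\mathbb E[\Delta F_1]+C\kappa^{2.2}.$$
Since $e_1$ is $F_1-y$ minus its mean,
$$\mathbb E[e_1F_1]=\|e_1\|_2^2+\mathbb E[e_1y]\ge\tfrac12\|e_1\|_2^2-\tfrac12\kappa^2.$$
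Together with (10) and $\|F_1\|_\infty\le\kappa^{0.9}$, this yields
$$X_2\le(1-\tfrac34\tau^2a^2)X_0-\|e_1\|_2^2+C\kappa^2.\tag{11}$$

*Activations.* Again by (5),
$$h_2=h_0+v_0(G_1-G_0)-\mathbb E[u_0\phi(h_0)]\,G_1,$$
where
$$v_0(G_1-G_0)(x_*)=\mathbb E\big[u_0\,v_0(\mathbf 1_{\mathcal A_1}-\mathbf 1_{\mathcal A_0})\,\tilde x^\top\tilde x_*\big]+v_0\,\mathbb E\big[\Delta\mathbf 1_{\mathcal A_1}\tilde x^\top\tilde x_*\big].$$
The first expectation contains all the kink crossings. Since $h_1=h_0-v_0G_0$, the active set shrinks when $v_0>0$ and grows when $v_0<0$. In both cases $v_0(\mathbf 1_{\mathcal A_1}-\mathbf 1_{\mathcal A_0})\le0$, so this expectation is nonpositive.

The second term is at most $2|v_0|\|\Delta\|_2$. Using (6) and $a_1\ge(1-\kappa)a$, we obtain
$$H_2\le(1-\tfrac12\tau^2a^2)H_0+2|v_0|\|\Delta\|_2.$$
Square, sum, and apply Cauchy–Schwarz and (10):
$$Y_2\le(1-\tfrac12\tau^2a^2)Y_0+16\sqrt{X_0Y_0}\,\|e_1\|_2+C\kappa^{2.2}.\tag{12}$$

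*Combination.* Regularity gives
$$16\sqrt{X_0Y_0}\,\|e_1\|_2\le M\|e_1\|_2^2+\frac{64X_0Y_0}M\le M\|e_1\|_2^2+128M\kappa Y_0.$$
Moreover, $Y_0\le2Y_1+32a^2X_0\le2U_1+\kappa$. Add $M$ times (11) to (12). $\square$

### D.3 A Global Lyapunov Function

**Lemma D.3.** *For a suitable absolute $C_0$ and $M=C_0\tau^{-2}\log(1/\kappa)$, every finite time $t\le T_*$ is regular.*

*Proof.* Let $\ell=\log(1/\kappa)$. Suppose that $t$ is even and that $t$ and $t+1$ are regular. Lemmas D.1 and D.2, together with (7) and $\sigma a_t\le2\kappa^{2.15}$, provide absolute constants $C_1\ge1\ge c_1>0$ such that
$$\begin{aligned}W_{t+2}&\le W_t-\tfrac12\tau^2a_t^2U_t+C_1M\kappa(U_{t+1}+\kappa),\\ a_{t+2}^2&\le(1-\kappa+C_1U_t)a_t^2+\kappa^2,\\ \log a_{t+2}&\ge\log a_t+c_1\tau^2U_{t+1}-4\kappa.\end{aligned}$$

Choose $C_0=4C_1/c_1$. This is allowed, because $\tau^{-2}\le\kappa^{-1/25}$ and $C_0\ell\le\kappa^{-1/100}$ imply $M\le\kappa^{-1/20}$. Define
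$$\Psi_t=W_t+\gamma_1a_t^2+\gamma_2\log(1/a_t),\qquad\gamma_1=\frac{\tau^2}{2C_1},\qquad\gamma_2=\frac{2C_1M\kappa}{c_1\tau^2}.$$
Then $2\gamma_2\ell=M^2\kappa$. When the three inequalities are combined, the terms in $a_t^2U_t$ cancel, and
$$\Psi_{t+2}-\Psi_t\le-\kappa\big(MU_{t+1}+\gamma_1a_t^2-5\gamma_2\big).$$
If $\Psi$ increases, then $MU_{t+1}+\gamma_1a_t^2<5\gamma_2$. In that case, the bounds $W_{t+2}\le2MU_{t+1}$ and $\kappa^2\le a_{t+2}^2\le2a_t^2$ give $\Psi_{t+2}\le(10+\ell)\gamma_2\le M^2\kappa$. In every case,
$$\Psi_{t+2}\le\max\{\Psi_t,\,M^2\kappa\}.\tag{13}$$

We now show by induction that every even $t\le T_*$ satisfies $\Psi_t\le M^2\kappa$ and $\frac12\kappa^{3/4}\le a_t\le1$. At initialization, $U_0\le2\kappa$ and $a_0\in[\frac12\sqrt\kappa,2\sqrt\kappa]$, so the claim holds.

If the claim holds at $t$, then $U_t\le M^2\kappa$ and $a_t^2\le M^2\kappa/\gamma_1\le M^3\kappa$. Thus $t$ is regular. If also $t<T_*$, then $a_t\ge\kappa^{3/4}$, and Lemma D.1 and (7) show that $t+1$ is regular. Now (13) applies, and $(1-\kappa)^2a_t\le a_{t+2}\le\sqrt2\,a_t\le1$. This proves the claim at $t+2$. The argument has also shown that every odd time up to $T_*$ is regular. $\square$

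### D.4 Proof of Theorem 3.5

By Lemma D.3, Lemma D.1 applies at every $t<T_*$.

*(a)* If $\sigma=\kappa^{7/4}$ and $t<T_*$, then $a_{t+1}\ge(1-\kappa)\kappa^{3/4}+2\kappa^{7/4}>\kappa^{3/4}$. Hence $T_*=\infty$. If $\sigma=0$, then $a_t\ge\frac12(1-\kappa)^t\sqrt\kappa$ for $t\le T_*$. This exceeds $\kappa^{3/4}$ whenever $t\le\ell/(5\kappa)$.

*(b)* By (4), $\|f_{\theta_t}-y\|_\infty\le Ca_t\le CM^2\sqrt\kappa$.

*(c)* On all of $\mathbb R^d$, we have $|f_{\theta_t^-}-f_{\theta_t}|\le4a_tX_t\le C\kappa^{1.3}$.

Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, Lemma D.1 gives $\log(a_{t+1}/a_t)\ge\Gamma_t-\kappa-C\kappa^{1.8}$. Sum over $t<T$ and use $a_T/a_0\le4M^2$:
$$\eta(1-8\kappa^{0.15})\,\frac1T\sum_{t<T}S(\theta_t^-)\le\kappa+C\kappa^{1.8}+\frac{\log(4M^2)}T.$$
As $\kappa/\eta=2/\eta-1$, the average of $S(\theta_t^-)$ is at most $(1+\varepsilon_T)(2/\eta-1)$. The path-norm bound follows from (1).

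In the $(v,\omega)$-block of the Hessian at $\theta_t^-$, the Gram part has norm at most $2U_t$ and the residual part has norm at most $Ca_t$. Lemma A.1(iii) with $\varepsilon=C\kappa^{0.4}$ gives the eigenvalue bound, after enlarging the constant in $\varepsilon_T$. $\square$

### D.5 Proof of Corollary 3.6

A closed half-space that contains a training input contains either an anchor or a point of $\mathbb B_1$. In the second case it also contains an anchor, by Definition 3.1. Every training input therefore has depth at least $1/(8d)$, and Theorem 3.5 applies to the rescaled measure.

Let $\hat f_t(x)=f_{\theta_t}(x/(2\rho))$. Passing between the two input scales changes neither the activation masses nor the mean activations. Lemma B.1, with $s_k=4a_t|v_k|$ for the alive neurons and $s_k=0$ for the others, therefore gives
$$|\hat f_t|_{\rm V}\le4p^{-2}\|f_{\theta_t^-}\|_{{\rm path},\tilde g}+4a_tX_t,$$
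where the weighted norm is taken under the rescaled measure.

For $T\ge\kappa^{-1}\log M$, we have $\varepsilon_T\le C$. Theorem 3.5(c) and $a_tX_t\le C\kappa^{1.3}$ then bound the average of $|\hat f_t|_{\rm V}$ by $C\kappa$. By the triangle inequality, $|\bar f_T|_{\rm V}\le CA$. This bound is deterministic and holds for all widths, admissible initializations and times in the stated range. A single application of Lemma 2.1 finishes the proof. $\square$
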